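# When Does Left-Stochastic Factorization Recover a Planted Partition?

Claude

*Autonomous unpublished manuscript*

## Abstract

Left-stochastic decomposition (LSD) clusters samples by writing a scaled similarity matrix as $P^TP$, where the columns of $P$ are probability vectors. We study a noiseless input with $k\ge3$ blocks, similarity $\gamma>1$ within blocks, and similarity 1 between them. Every exact LSD with $k$ clusters recovers the blocks if $k<\gamma^2-\gamma+1$. At equality, recovery can fail if and only if a projective plane of order $\gamma-1$ exists. For large $k$ and $\gamma\le(1-\varepsilon)\sqrt k$, some exact LSD merges almost all blocks into about $\sqrt k$ clusters. A second transition occurs at $\gamma$ of order $k^{1/3}$: below it, the correct LSD can be rotated continuously into an incorrect one through exact LSDs, and above it this is impossible. When $\gamma/k^{1/3}\to\infty$ and $\gamma\le(1-\varepsilon)\sqrt k$, we determine asymptotically the distance from the correct LSD to the nearest incorrect one.

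## 1. Introduction

Arora, Gupta, Kapila and Fazel (2011) cluster $n$ samples by factorizing a similarity matrix as $cK\approx P^TP$, with $P\in\mathbb R^{k\times n}$ left-stochastic. Each sample is assigned to the largest entry of its column. They observed that exact factors differ by rotations about the normal to the probability simplex, and that such a rotation may or may not change the clustering.

The simplest test of a clustering method is a matrix with one similarity value within groups and a smaller positive value between groups. Kernel k-means passes this test for any two such values. In this paper we ask whether LSD does. It turns out that the answer depends on the ratio of the two values and on the number of groups, and that the critical case is decided by finite geometry.

Section 1.1 reviews work on identifiability, Section 1.2 sets up the problem, and Section 1.3 describes related extremal results. Section 2 states the theorems, Section 3 constructs the incorrect factorizations, and Section 4 gives examples.

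### 1.1. Related Work in Identifiability

Most uniqueness results concern the factor. They use separability (Donoho & Stodden, 2004), sufficiently scattered data (Huang et al., 2014), or pure nodes together with a diagonal block matrix (Mao et al., 2017). None of them applies here, because our matrices have a continuum of exact factors. Paul & Chen (2016) obtain uniqueness for block models by imposing orthogonality, a constraint that LSD drops.

The closest result is Theorem 2 of Arora et al. (2011), which concerns uniqueness of the clustering for $k=2$ and $k=3$; see also Arora et al. (2013). The 2011 paper suggests that similar conditions should exist for larger $k$. We know of no earlier result that determines how much separation LSD needs to recover $k$ blocks.

### 1.2. LSD of a Block Kernel

Let $\mathbf 1$ and $J$ denote the all-ones vector and matrix. Partition the samples into $k\ge3$ nonempty blocks of arbitrary sizes, with indicator matrix $Z\in\{0,1\}^{k\times n}$.

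**Block kernel:** The block kernel with *contrast* $\gamma>1$ is
$$K=Z^T\big((\gamma-1)I+J\big)Z .$$

**LSD:** An LSD of $K$ is a matrix $P\in\mathbb R^{k\times n}$ with $P\ge0$, $P^T\mathbf 1=\mathbf 1$ and $P^TP=cK$ for some $c>0$. Thus every LSD in this paper has zero factorization error.

**Correct LSD:** An LSD is *tie-free* if each column has a unique largest entry. It is *correct* if it is tie-free and its clusters are the blocks. Otherwise it is *incorrect*.

Throughout, we write
$$\beta=\frac1{\gamma-1},\qquad s=\sqrt{1+k\beta},\qquad t=\frac{s-1}{k},\qquad \delta=\beta s .$$
Then $\beta=2t+kt^2$ and $\delta^2=\beta^3(k+\gamma-1)$. The number $t$ decreases with $\gamma$, and $t\sim(k\gamma)^{-1/2}$ when both $\gamma$ and $k/\gamma$ tend to infinity.

### 1.3. Related Extremal Problems

The incidence matrix of a projective plane of order $q$ satisfies $N^TN=NN^T=qI+J$. Ryser studied when an integral solution of this equation must come from a plane (see Johnsen, 1966). Our characterization assumes no integrality. Turning the incidence matrix of a symmetric design into an orthogonal matrix is a known device (Banica et al., 2012), and we use it in Section 3.2.

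Chen et al. (2022) give Frobenius-norm error bounds for sign-constrained orthogonal matrices. Exact recovery requires entrywise information instead. Balla (2023) shows that there are at most $(2+o(1))k$ unit vectors in $\mathbb R^k$ with inner products at most $o(k^{-2/3})$, and that the exponent is sharp. Our second transition occurs at the same scale, $t\asymp k^{-2/3}$, but concerns connectivity rather than cardinality. One of our proofs uses the standard trace count of degenerate four-cycles.

## 2. Theoretical Results

We state the results here. The constructions are in Section 3, and the remaining proofs are in the supplemental material. The first proposition specializes the rotation picture of Arora et al. (2011).

**Proposition 1 (LSDs of a Block Kernel).** *The scale is necessarily $c=1/(\gamma+k-1)$. The LSDs are exactly the matrices*
$$P=\tfrac1s(R+tJ)Z,$$
*where $R$ is orthogonal, $R\mathbf 1=\mathbf 1$, and every entry of $R$ is at least $-t$.*

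We call such an $R$ *admissible*, and *strictly admissible* if every entry exceeds $-t$. Block $j$ is assigned to the largest entry of column $j$ of $R$. The choice $R=I$ gives the *planted LSD*, which is correct. Since $I$ is strictly admissible, the factor is never unique. The clustering can be unique nonetheless.

**Theorem 1 (Recovery Threshold).** *Let $\gamma^*=\frac12\big(1+\sqrt{4k-3}\big)$, the positive root of $\gamma^2-\gamma+1=k$.*

*(a) If $\gamma>\gamma^*$, every LSD is correct.*

*(b) If $\gamma=\gamma^*$, an incorrect LSD exists if and only if $\gamma$ is an integer and there is a projective plane of order $\gamma-1$. (A triangle counts as a plane of order 1.) In every such LSD, each sample is tied between $\gamma$ clusters.*

Below the threshold, failure does not rely on ties, and it can affect almost every block.

**Theorem 2 (Collapse Below the Threshold).**

*(a) In any LSD, however ties are broken, each cluster contains at most $1+(k-1)/\gamma$ blocks.*

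*(b) Let $q$ be a prime power and $d\ge2$. Put $r=1+q+\dots+q^d$ and $\gamma'=(q^d-1)/(q^{d-1}-1)$. If $r\le k$ and $\gamma-1<(\gamma'-1)r/k$, some tie-free LSD puts $q^d-q^{d-2}$ of the blocks into $q+1$ clusters.*

*(c) Fix $d\ge2$ and $\varepsilon\in(0,1)$. For all large $k$ and all $\gamma\le(1-\varepsilon)k^{1/d}$, some tie-free LSD puts at least $(1-\varepsilon)k$ blocks into at most $k^{1/d}+1$ clusters.*

With $d=2$, part (b) shows that $\gamma^*$ is the exact threshold when $k=q^2+q+1$ for a prime power $q\ge3$. Part (c) shows that it is asymptotically exact for all $k$. By part (a), the number of clusters in (c) is optimal at $\gamma=(1-\varepsilon)k^{1/d}$, up to a factor $(1-\varepsilon)^{-2}+o(1)$.

For $k>4$, the algorithm of Arora et al. moves by small rotations. This suggests asking whether the labels can change along a continuous path of exact LSDs.

**Theorem 3 (Label Switching).**

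*(a) If $4(\gamma+1)^3>27(k+\gamma-1)$, then every LSD in the connected component of the planted LSD is correct and has the planted labels. This holds whenever $\gamma\ge1.89\,k^{1/3}$.*

*(b) Fix $\varepsilon\in(0,1)$. For all large $k$ and all $\gamma\le(1-\varepsilon)k^{1/3}$, paths of LSDs join the planted LSD to an incorrect LSD, and to each of its relabelings by an even permutation.*

Odd relabelings are never reachable, because $\det R$ is constant along a path.

Between the two thresholds, incorrect LSDs exist but are cut off from the planted one. To measure how far away they are, define the *deviation*
$$\operatorname{dev}(R)=\min_\Pi\tfrac12\|R-\Pi\|_F^2=\min_\pi\sum_j\big(1-R_{\pi(j)j}\big),$$
where the minima are over permutations. A column left in place contributes 0, and a column turned through a right angle contributes 1. Let $\Delta(k,\gamma)$ be the infimum of the deviation over incorrect LSDs, or $\infty$ if there are none.

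**Theorem 4 (Size of the Smallest Failure).** *Fix $\varepsilon\in(0,1)$ and let $k\to\infty$.*

*(a) If $\gamma\le(1-\varepsilon)k^{1/3}$, then eventually $\Delta\le9$.*

*(b) If $\gamma\ge(1+\varepsilon)k^{1/3}$, then eventually $\Delta\ge c_\varepsilon k^{2/3}$, for a constant $c_\varepsilon>0$.*

*(c) If $\gamma/k^{1/3}\to\infty$ and $\gamma\le(1-\varepsilon)\sqrt k$, then $\Delta=(1+o(1))(k\gamma)^{2/3}$.*

Thus failures of bounded size disappear sharply at $\gamma\sim k^{1/3}$. As $\gamma/\sqrt k$ approaches 1, a single wrong label requires displacing almost all blocks.

Finally, the argument behind Theorem 1 also applies to matrices that merely contain a block kernel.

**Corollary 1 (Weak Anchors).** *Let $K$ be any matrix with a $k\times k$ principal submatrix equal to a positive multiple of $(\gamma-1)I+J$, where $\gamma>\gamma^*$. After a permutation of rows, any two LSDs of $K$ with $k$ clusters differ by at most $8\delta\le(8+o(1))k^{-1/4}$ in every entry.*

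These $k$ samples can be far from pure. For $\gamma$ near $\gamma^*$, their largest cluster probability is about $k^{-1/4}$.

## 3. Constructing Incorrect LSDs

### 3.1. Overview

We need orthogonal matrices that are not close to permutations but have only tiny negative entries. The first construction spreads each column over a hyperplane of a finite projective space. Every hyperplane meets a fixed line, so a small rotation toward that line attracts almost all labels.

The second construction moves only three labels. It temporarily spreads their columns over sets of about $k^{2/3}$ coordinates, then brings them back in a different order.

### 3.2. Full Construction for Theorem 2(b) and (c)

**Step 1: Start from a design.** Let $N$ be the $r\times r$ point–hyperplane incidence matrix of the projective space of dimension $d$ over $\mathbb F_q$. A hyperplane has $m=(q^d-1)/(q-1)$ points, and two hyperplanes share $\lambda=(q^{d-1}-1)/(q-1)$ points. Hence $N/m$ is an LSD of the kernel with $r$ singleton blocks and contrast $m/\lambda=\gamma'$.

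Proposition 1 gives an orthogonal matrix $U=(s'/m)N-t'J$ with $U\mathbf 1=\mathbf 1$, where $s',t'>0$ and $2t'+rt'^2=1/(\gamma'-1)$.

**Step 2: Pad to size $k$.** The hypothesis gives
$$2t'+kt'^2\le\frac{k}{r(\gamma'-1)}<\beta=2t+kt^2 .$$
So $t'<t$, and $U\oplus I_{k-r}$ is strictly admissible.

**Step 3: Rotate toward a line.** Choose a projective line $L$ and a point $z\notin L$. In $\mathbb R^r$, put
$$f=\mathbf 1_L-\tfrac{q+1}{r}\mathbf 1,\qquad g=\tfrac1r\mathbf 1-e_z,\qquad A=fg^T-gf^T .$$
The matrix $A$ is skew-symmetric and $A\mathbf 1=0$. So $e^{\theta A}U\oplus I_{k-r}$ is strictly admissible for small $\theta>0$. The column of $e^{\theta A}U$ indexed by a hyperplane $H$ is
$$(s'/m)\big(\mathbf 1_H+\theta A\mathbf 1_H\big)-t'\mathbf 1+O(\theta^2).$$
For small $\theta$, its largest entries are positive and lie in $H$.

Suppose $H$ contains neither $z$ nor all of $L$. Then $A\mathbf 1_H=(m/r)f-(f^T\mathbf 1_H)g$, and $g$ is constant on $H$. So the column has a unique maximum, at the single point of $H\cap L$. There are $q^d$ hyperplanes avoiding $z$, of which $q^{d-2}$ contain $L$. The remaining $q^d-q^{d-2}$ are therefore assigned to the $q+1$ points of $L$.

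**Step 4: Remove the other ties.** An equality $R_{ij}=R_{i'j}$ with $i\ne i'$ says that the nonzero vectors $R(e_j-\mathbf 1/k)$ and $e_i-e_{i'}$ of $\mathbf 1^\perp$ are orthogonal. An arbitrarily small rotation in their plane destroys this equality and preserves all strict inequalities. Finitely many such rotations give a tie-free LSD. This proves (b).

**Step 5: Choose $q$.** For (c), take the largest prime $q$ with $r\le k$. Then $q\le k^{1/d}$, and the prime number theorem gives $q\sim k^{1/d}$. Hence $r\sim k$ and $q^d-q^{d-2}\sim k$. Since $\gamma'>q$, part (b) applies for large $k$. ∎

### 3.3. Full Construction for Theorems 3(b) and 4(a)

**Step 1: Center a family of indicators.** Let $X$ be a set of $\nu$ coordinates. Let $D_1,\dots,D_p\subset X$ be disjoint sets of size $\ell$, with $h=\nu-p\ell>0$. Define $w$ to be $\sqrt\ell/(\nu+\sqrt{\nu h})$ on $\bigcup_a D_a$, to be $\sqrt{\ell/(\nu h)}$ on the rest of $X$, and to vanish off $X$. Direct calculation gives
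$$0\le w\le\frac{\sqrt\ell}{h},\qquad \mathbf 1^Tw=\sqrt\ell,\qquad \|w\|^2=\frac{2\ell}{\nu+\sqrt{\nu h}}=\frac{2\,w^T\mathbf 1_{D_a}}{\sqrt\ell}.$$
So the vectors $\mathbf 1_{D_a}/\sqrt\ell-w$ are orthonormal and orthogonal to $\mathbf 1$.

**Step 2: Choose nine directions.** Apply Step 1 twice.

- With $X=\{1,\dots,k\}$ and the singletons $\{1\},\{2\},\{3\}$, it gives $\tilde e_a=e_a-w'$ for $a=1,2,3$. The entries of $w'$ are $O(1/k)$ and are constant on $\{4,\dots,k\}$.
- With $X=\{4,\dots,k\}$ and six sets $D_a$ of size $\ell=\lceil k^{2/3}\rceil$, it gives $u_a=\mathbf 1_{D_a}/\sqrt\ell-w$ for $a=1,\dots,6$. Here $0\le w\le\omega$, with $\omega\sim k^{-2/3}$.

Each $u_b$ sums to zero on $\{4,\dots,k\}$, so it is orthogonal to each $\tilde e_a$. Thus $V=[\tilde e_1,\tilde e_2,\tilde e_3,u_1,\dots,u_6]$ has orthonormal columns in $\mathbf 1^\perp$. For every orthogonal $9\times9$ matrix $Q$, the matrix
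$$R(Q)=I+V(Q-I)V^T$$
is orthogonal and fixes $\mathbf 1$.

**Step 3: Bound the negative entries.** Call $Q$ *safe* if

- its diagonal is nonnegative, and
- each of its first three rows and first three columns is nonnegative, with the last six entries summing to at most 1.

Let $Q$ be safe. Replacing each $\tilde e_a$ by $e_a$ changes the entries of $R(Q)$ by $O(1/k)$, uniformly in $Q$. After this replacement, there are three cases for entry $(i,j)$.

- If $i,j\le3$, the entry is $Q_{ij}\ge0$.
- If $i\le3<j$, the entry is $\sum_bQ_{i,3+b}\,u_b(j)\ge-\omega$. The case $j\le3<i$ is symmetric.
- If $i,j>3$, the terms involving $w$ are $O(\omega/\sqrt\ell)=O(1/k)$. What remains is $I_{ij}$, plus $(Q-I)_{3+a,3+b}/\ell$ if $i\in D_a$ and $j\in D_b$. This is at least $-1/\ell$.

So every entry of $R(Q)$ is at least $-(1+o(1))k^{-2/3}$. If $\gamma\le(1-\varepsilon)k^{1/3}$, then $t\ge\big((1-\varepsilon)^{-1/2}-o(1)\big)k^{-2/3}$. Hence, for large $k$, every safe $Q$ gives an admissible $R(Q)$.

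**Step 4: Follow a safe path.** Let $\Sigma$ be a $3\times3$ cyclic permutation matrix. Write $c_\theta=\cos\theta$ and $s_\theta=\sin\theta$ for $0\le\theta\le\pi/2$. For $\Pi\in\{I,\Sigma\}$ and $W\in SO(3)$, the following block matrices are orthogonal and safe:
$$A_\Pi(\theta)=\begin{pmatrix}\Pi&0&0\\0&c_\theta I&-s_\theta I\\0&s_\theta I&c_\theta I\end{pmatrix},\quad
B_\Pi(\theta)=\begin{pmatrix}c_\theta\Pi&0&s_\theta I\\s_\theta I&0&-c_\theta\Pi^T\\0&I&0\end{pmatrix},\quad
C(W)=\begin{pmatrix}\Sigma&0&0\\0&0&-W\\0&I&0\end{pmatrix}.$$
Since $SO(3)$ is path-connected, they join into a continuous path
$$\begin{aligned}I=A_I(0)&\to A_I(\tfrac\pi2)=B_I(0)\to B_I(\tfrac\pi2)=B_\Sigma(\tfrac\pi2)\\&\to B_\Sigma(0)=C(\Sigma^T)\to C(I)=A_\Sigma(\tfrac\pi2)\to A_\Sigma(0).\end{aligned}$$
The rows and columns of $\Sigma-I$ sum to zero, so $w'$ cancels at the endpoint and $R(A_\Sigma(0))=\Sigma\oplus I_{k-3}$.

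The same construction works for any three coordinates. Multiplying an admissible path by a permutation matrix keeps it admissible, and 3-cycles generate the even permutations. So every even relabeling is reachable.

**Step 5: Locate the error.** Take $Q=B_I(\pi/2)$. The first column of $R(Q)$ is $u_1+O(1/k)$ entrywise, so its largest entries lie in $D_1$. For $j\in D_1$, column $j$ has diagonal entry $1-o(1)$, so block $j$ is assigned to cluster $j$. Block 1 therefore shares a cluster with another block, however ties are broken. Finally, $\operatorname{dev}(R(Q))\le k-\operatorname{tr}R(Q)=9-\operatorname{tr}Q=9$. ∎

## 4. Examples

For $k=3$, Theorems 1(a) and 3(a) both require $\gamma>2$, and both are exact. When $\gamma\le2$ we have $t\ge1/3$. Every rotation about $\mathbf 1$ has entries of the form $\frac13+\frac23\cos\theta$, so all such rotations are admissible.

For $k=133$ we have $\gamma^*=12$. For every $\gamma<12$, some tie-free LSD puts 120 blocks into 12 clusters. For $9\le\gamma<12$, Theorem 3(a) shows that no path of LSDs joins this factorization to the planted one.

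For $k=43$ and $\gamma=\gamma^*=7$, every LSD is correct, because there is no projective plane of order 6 (Bruck & Ryser, 1949). For $k=157$ and $\gamma=\gamma^*=13$, an incorrect LSD exists exactly if a projective plane of order 12 does.

## 5. Discussion

At contrast $\gamma$, exact LSD is guaranteed to separate about $\gamma^2$ blocks, and for large $\gamma$ it is not guaranteed to separate appreciably more. This limit does not depend on the block sizes, so more samples do not remove it. It is caused by the background similarity. Subtracting $J$ from $K$ leaves the kernel k-means clusters unchanged, but makes the LSD unique up to labels.

Our results describe the set of exact factorizations. They do not treat noise or predict which factorization a particular algorithm returns. We also leave two questions open. The leading constant for label switching is located only between 1 and 1.89. And we do not know what fraction of the admissible matrices, in Haar measure, gives an incorrect clustering.

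## Supplemental Material: Proofs

### A. Proposition 1 and a Lemma

Let $P$ be an LSD. Two columns in the same block are at distance zero, so $P=CZ$, where $C^T\mathbf 1=\mathbf 1$ and $C^TC=c((\gamma-1)I+J)$. The matrix $C$ is invertible, and
$$k=\|C^{-T}\mathbf 1\|^2=\mathbf 1^T(C^TC)^{-1}\mathbf 1=\frac{k}{c(\gamma+k-1)} .$$
This determines $c$. The matrix $S=sC$ then satisfies $S^TS=I+\beta J$ and $S^T\mathbf 1=s\mathbf 1$. Since $S^TS\mathbf 1=s^2\mathbf 1=S^T(s\mathbf 1)$, we also have $S\mathbf 1=s\mathbf 1$.

Put $R=S-tJ$. Its entries are at least $-t$, it fixes $\mathbf 1$, and $R^TR=I+(\beta-2ts+kt^2)J=I$.

Conversely, let $R$ be admissible. Then $S=R+tJ$ is nonnegative and satisfies
$$S\mathbf 1=S^T\mathbf 1=s\mathbf 1,\qquad S^TS=SS^T=I+\beta J. \tag{1}$$
So $SZ/s$ is an LSD. ∎

From now on $S=R+tJ$, and a *line* means a row or column of $S$. By (1), each line has sum $s$ and squared norm $1+\beta$. Define
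$$\varphi(x)=x(1+2\beta-x^2),\qquad x_0=\sqrt{(1+2\beta)/3}.$$
The function $\varphi$ increases on $[0,x_0]$, and $\varphi(x_0)=2x_0^3$.

**Lemma 1.**

*(i) Entries in two different positions of a line have product at most $\beta$.*

*(ii) The maximum $x$ of any line satisfies $x\ge(1+\beta)/s$ and $\varphi(x)\le\delta$.*

*(iii) An incorrect LSD has a column of $S$ with maximum at most $\sqrt\beta$.*

*Proof.* (i) The product is one of the nonnegative terms in an off-diagonal entry of $S^TS$ or $SS^T$.

(ii) The squared norm is at most $xs$, which gives the first bound. By (i), the other entries are at most $\beta/x$. So $1+\beta\le x^2+(\beta/x)(s-x)$, which rearranges to the second bound.

(iii) Either some column has two maximal entries, or two columns have their maxima in the same row. Apply (i) to these two entries. ∎

### B. Theorems 1 and 2(a)

We use the identity
$$(1+\beta)^2-\beta s^2=\beta^2(\gamma^2-\gamma+1-k). \tag{2}$$

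If $\gamma>\gamma^*$, then (2) gives $(1+\beta)/s>\sqrt\beta$. Parts (ii) and (iii) of Lemma 1 now prove Theorem 1(a).

Let $\gamma=\gamma^*$, so that $1+\beta=s\sqrt\beta$. Call a line *tight* if its maximum is at most $\sqrt\beta$. The entries $y$ of a tight line satisfy $\sum y(\sqrt\beta-y)=0$. So each is $0$ or $\sqrt\beta$, and exactly $(1+\beta)/\beta=\gamma$ of them are nonzero. By Lemma 1(i), any line containing an entry $\sqrt\beta$ is tight.

An incorrect LSD has a tight column $j$. Any other column $j'$ has inner product $\beta>0$ with it, so some row is positive in both. That row contains $\sqrt\beta$ and is therefore tight. Its entry in column $j'$ is then $\sqrt\beta$, so column $j'$ is tight too.

Hence $N=S/\sqrt\beta$ is a 0–1 matrix with $N^TN=NN^T=(\gamma-1)I+J$. It is the incidence matrix of a projective plane of order $\gamma-1$, and every column has $\gamma$ maxima. Conversely, given such an $N$, the matrix $NZ/\gamma$ is an LSD with ties. This proves Theorem 1(b).

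For Theorem 2(a), suppose $m$ columns attain their maxima in one row. Lemma 1(ii) gives $m(1+\beta)/s\le s$. Hence $m\le s^2/(1+\beta)=(\gamma+k-1)/\gamma$. ∎

### C. Theorem 3(a)

We have $\varphi(x_0)^2=\frac4{27}\beta^3(\gamma+1)^3$. So the hypothesis says that $\varphi(x_0)>\delta$. By Lemma 1(ii), no line has maximum $x_0$.

Since $k\ge3$ and $4(\gamma+1)^3-27(\gamma+2)=(\gamma-2)(2\gamma+5)^2$, the hypothesis also forces $\gamma>2$. Thus $\beta<1$ and $\sqrt\beta<x_0<1$. By Lemma 1(i), any entry that is at least $x_0$ is the unique maximum of its column. Consequently no entry of $S$ equals $x_0$, for any admissible $R$.

At $R=I$, each diagonal entry of $S$ is $1+t>x_0$. These entries therefore exceed $x_0$ throughout the connected component, and they remain the unique column maxima.

Finally, $\gamma\ge1.89k^{1/3}$ gives $4\gamma^3\ge27k$. The hypothesis follows because $12\gamma^2+12\gamma+4>27(\gamma-1)$ for all $\gamma$. ∎

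### D. Theorem 4(b)

Correctness and deviation depend only on $R$, and the admissible set shrinks as $\gamma$ grows. So we may take $\gamma=(1+\varepsilon)k^{1/3}$. Then $\delta\to(1+\varepsilon)^{-3/2}<1$, $\beta\asymp k^{-1/3}$ and $t\asymp k^{-2/3}$. Fix $\eta\in(0,1/4)$ such that $\delta\le(1-\eta)(1-3\eta)$ for all large $k$.

Suppose an incorrect LSD has $\operatorname{dev}(R)\le\eta^3/\beta^2$. Call a line *low* if its maximum is at most $\sqrt\eta$, *high* if its maximum is at least $1-\eta$, and *middle* otherwise. Each column that is not high contributes more than $\eta$ to the deviation. So at most $\eta^2/\beta^2$ columns are not high, and the same holds for rows.

Consider a low row, and set aside one of its maximal entries. We bound three contributions to its squared norm, using Lemma 1(i) within columns.

- The entry set aside contributes at most $\eta$.
- Entries in high columns are at most $\beta/(1-\eta)$. They contribute at most $\beta s/(1-\eta)\le1-3\eta$.
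- Entries in middle columns are at most $\beta/\sqrt\eta$. They contribute at most $(\eta^2/\beta^2)(\beta^2/\eta)=\eta$.

The remaining entries lie in low columns and contribute at least $\eta$. Each is at most $\sqrt\beta$, by Lemma 1(i) applied with the entry set aside. So their sum is at least $\eta/\sqrt\beta$. By symmetry, each low column has sum at least $\eta/\sqrt\beta$ over the low rows.

Let $r$ be the larger of the number of low rows and the number of low columns. For large $k$, Lemma 1(iii) gives $r\ge1$. The submatrix of $S$ on the low rows and low columns has total sum at least $r\eta/\sqrt\beta$. Since $R$ is orthogonal, this sum is at most $r+tr^2$. Hence
$$\eta/\sqrt\beta\le1+tr\le1+t\eta^2/\beta^2=O(1),$$
which is false for large $k$. Therefore $\Delta\ge\eta^3/\beta^2\ge\eta^3k^{2/3}$ eventually. ∎

### E. Theorem 4(c)

Here $\delta\to0$, $\beta\to0$ and $t\sim(k\gamma)^{-1/2}$. Take $k$ large enough that $\beta,\delta<1/4$.

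*Lower bound.* Consider an incorrect LSD, and call a line *flat* if its maximum is at most $1/2$. By Lemma 1(i), no line has two entries above $1/2$. So there are equally many flat rows and flat columns, say $r$. Lemma 1(iii) gives $r\ge1$.

Since $\varphi(x)\ge x/2$ on $[0,1/2]$, every entry of a flat line is at most $2\delta$. In particular,
$$\operatorname{dev}(R)\ge(1-2\delta)r. \tag{3}$$

Let $T$ be the $r\times r$ submatrix of $S$ on the flat rows and flat columns. An entry of a flat line outside $T$ shares a line with an entry above $1/2$, so it is at most $2\beta$. Such entries contribute at most $2\beta s=2\delta$ to the squared norm of the flat line. Thus every row and column of $T$ has squared norm at least $1-2\delta$. Also,
$$\sum_{i,j}T_{ij}^4\le4\delta^2(1+\beta)r\le5\delta^2r .$$

In the expansion
$$\operatorname{tr}\big((T^TT)^2\big)=\sum_{i,i',j,j'}T_{ij}T_{i'j}T_{i'j'}T_{ij'},$$
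every term is nonnegative. Keeping only those with $i=i'$ or $j=j'$ gives
$$\operatorname{tr}\big((T^TT)^2\big)\ge2r(1-2\delta)^2-5\delta^2r\ge(2-8\delta)r .$$

On the other hand, $T$ is the sum of a contraction and the rank-one matrix $tJ$. Its largest singular value is at most $1+tr$, and all the others are at most 1. So the same trace is at most $(1+tr)^4+r-1$. Comparing the two bounds, with $y=tr$, gives
$$\frac{1-8\delta}{t}\le\frac{(1+y)^4-1}{y}\le(y+2)^3 .$$
Hence $r\ge(1-o(1))t^{-4/3}=(1-o(1))(k\gamma)^{2/3}$. Now apply (3).

*Upper bound.* Let $q$ be the smallest prime with $q^3\ge k\gamma$, and put $r=q^2+q+1$. Then $r\sim(k\gamma)^{2/3}\le(1-\varepsilon)^{2/3}k$, so eventually $r\le k$. Moreover $qr/k>\gamma-1$.

Steps 1 and 2 of Section 3.2, with $d=2$ and $\gamma'=q+1$, show that $U\oplus I_{k-r}$ is admissible. It has ties, so it is incorrect. Its deviation is at most $r-\operatorname{tr}U\le(1+t)r$. ∎

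### F. Corollary 1

Let $P$ and $P'$ be two LSDs. Apply Proposition 1 to the $k$ given samples. It shows that both LSDs have the same scale. It also shows that their columns on these samples are $RC_0$ and $R'C_0$, where $R,R'$ are admissible and $C_0=(I+tJ)/s$ is invertible. Corresponding columns $p$ of $P$ and $p'$ of $P'$ have the same inner products with these samples. Hence $p'=R'R^Tp$.

By Theorem 1(a), we may permute rows so that the column maxima of $R$ and of $R'$ lie on the diagonal. Let $x=R_{jj}+t$. Identity (2) and Lemma 1(ii) give $x>\sqrt\beta$ and
$$\varphi(\sqrt\beta)=\sqrt\beta(1+\beta)>\delta\ge\varphi(x).$$
Since $\varphi$ increases on $[0,x_0]$, it follows that $x>x_0>1/2$. Using $(1+t)^2\le1+\beta$, we obtain
$$\delta\ge\varphi(x)\ge x(1+t+x)(1+t-x)\ge\tfrac12(1-R_{jj}).$$

By Lemma 1(i), the off-diagonal entries of $R$ lie in $[-t,2\beta]$, and $t\le\beta\le\delta$. So $E=R-I$ has entries of absolute value at most $2\delta$. Its rows have squared norm $2(1-R_{jj})\le4\delta$. The same bounds hold for $E'=R'-I$.

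Every entry of $R'R^T-I=E'+E^T+E'E^T$ therefore has absolute value at most $8\delta$. Since $p$ is a probability vector, $\|p'-p\|_\infty\le8\delta$. Finally, $\delta$ decreases with $\gamma$, and at $\gamma=\gamma^*$ it equals $\sqrt\beta(1+\beta)\sim k^{-1/4}$. ∎
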